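\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LR}{\mathit{LR}}

\begin{document}
\title{The Exact Order of the Integrality Gap of Local Formulations for Unit-Demand Envy-Free Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fernandes, Ferreira, Franco, and Schouery compared five MIP formulations for the unit-demand envy-free pricing problem. Every constraint in them involves a single bidder, and their integrality gap for $n$ bidders is $\Theta(\log n)$. We determine how far these formulations can be improved by valid inequalities in the same variables that involve at most $k$ bidders each. For a fixed number $m$ of items and $2\le k\le m$, the best possible gap is $\Theta(\lambda_{k-1}(n)^{m-k+1})$, where $\lambda_{k-1}$ is the function $\log^*$ composed $k-1$ times. For example, pairs of bidders give exactly the order $(\log^* n)^{m-1}$. The lower bound holds for all such inequalities together, and the upper bound is attained by an explicit formulation with $O(n^k)$ constraints. For $m<k\le 2^{o(m)}$ and arbitrarily many bidders, we show that the best possible gap is $2^{m\pm o(m)}$.
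\end{abstract}

\keywords{pricing problem, envy-free allocations, integrality gap, valid inequalities}

\section{Introduction}

A seller who posts prices for several products has to anticipate which product each consumer will choose. In the \emph{unit-demand envy-free pricing problem} of Guruswami et al.~\cite{GHK}, there are $m$ items in unlimited supply and $n$ bidders with known valuations. Each bidder takes at most one item, of maximum utility, and the auctioneer seeks the most profitable prices. Guruswami et al.\ showed that the problem is APX-hard and admits a logarithmic approximation.

Exact solutions are usually sought through mixed-integer programming (MIP). Shioda, Tun\c cel, and Myklebust~\cite{STM} gave a formulation and valid cuts. Fernandes et al.~\cite{FFFS} proposed four more formulations, ordered their linear relaxations, and compared all five experimentally. The bidders interact in these formulations only through the prices, so a natural next step is to add inequalities that link a few bidders. Heilporn et al.~\cite{HLMS} took this step for the closely related clique pricing problem. They found facets of the two-commodity polyhedron and used them in a branch-and-cut algorithm. Inequalities with few variables were studied for general polytopes by Dey, Molinaro, and Wang~\cite{DMW}.

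One family of two-bidder inequalities is well understood. Requiring that no bidder prefer the fractional allocation and payment of another gives the linear program for pricing lotteries. Briest et al.~\cite{BCKW} showed that its value can exceed the optimal profit by an unbounded factor with a constant number of items. Hart and Nisan~\cite{HN} showed that two items suffice. These results concern one particular family. They do not tell what all inequalities on two, or $k$, bidders can achieve.

\subsection{Our Results}

Let $\Gamma_k(m,n)$ be the worst-case integrality gap, for $m$ items and at most $n$ bidders, of the relaxation defined by \emph{all} valid inequalities that involve at most $k$ bidders. The inequalities use the variables of~\cite{FFFS}, may contain all the prices, and may depend on the instance in any way. Let $\lambda_1=\log^*$ and $\lambda_{j+1}=\log^*\circ\,\lambda_j$. Our main result is that, for fixed $2\le k\le m$,
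\[
\Gamma_k(m,n)=\Theta\big(\lambda_{k-1}(n)^{\,m-k+1}\big).
\]
So each additional bidder allowed in an inequality adds one $\log^*$ and lowers the exponent by one. With four items, the gaps for $k=1,2,3,4$ have orders
\[
\log n,\qquad (\log^* n)^3,\qquad (\log^*\log^* n)^2,\qquad \log^*\log^*\log^* n .
\]
Two explicit families of inequalities attain these bounds for $k\ge2$, and no other family can do better by more than a factor depending on $m$.

For $k>m$ we determine the exponent of the gap as a function of $m$. It is at most $6\cdot2^m$, and for suitable $n$ it remains $2^{m-o(m)}$ even when each inequality may involve $2^{o(m)}$ bidders. Along the way, we show that formulations (I) and (L) of~\cite{FFFS} always have the same relaxation value, a question left open there.

Some of our tools come from the work on lotteries. As in~\cite{BCKW,HN}, the hard instances place bidders at geometrically increasing scales, and the upper bounds charge the payment at each scale to an increase in allocation. Set systems with small overlaps were used for a related lower bound, on buy-$k$ mechanisms, by Assadi et al.~\cite{AKLS}.

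Sect.~\ref{sec:model} contains the definitions. In Sect.~\ref{sec:mip}, we bound the known relaxations and present the new formulations. Sect.~\ref{sec:fixed} proves the main result, and Sect.~\ref{sec:items} treats the case $k>m$. Sect.~\ref{sec:final} discusses the scope of the results.

\section{Model and Notation}\label{sec:model}

Let $I=\{1,\dots,m\}$ be the set of items and $B$ the set of bidders. An instance is a nonzero matrix of values $v_{ib}\ge0$. We write $R_i=\max_b v_{ib}$ and $S_b=\max_i v_{ib}$. An allocation is a binary matrix $x$ with $\sum_i x_{ib}\le1$ for every $b$. Under prices $p$, the utility of $b$ is $\sum_i(v_{ib}-p_i)x_{ib}$. The allocation is \emph{envy-free} if, for every $b$, this utility is at least $0$ and at least $v_{ib}-p_i$ for every $i$.

\begin{definition}
A \emph{solution} is a triple $(p,x,\hat p)$ such that $0\le p_i\le R_i$ for every $i$, the allocation $x$ is envy-free for $p$, and $\hat p_{ib}=p_ix_{ib}$. The \emph{payment} of $b$ is $z_b=\sum_i\hat p_{ib}$. The maximum of $\sum_b z_b$ over all solutions is $\OPT(v)$.
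\end{definition}

The bound $p_i\le R_i$ does not affect the optimum. An item of price $R_i$ gives no bidder positive utility, and we call it \emph{withdrawn}.

\begin{definition}
A linear inequality in $(p,x,\hat p)$ is \emph{valid} if every solution satisfies it. It is \emph{$k$-local} if there is a set $K$ of at most $k$ bidders such that $x_{ib}$ and $\hat p_{ib}$ have coefficient zero whenever $b\notin K$.
\end{definition}

\begin{definition}
Let $C_k(v)$ be the maximum of $\sum_b z_b$ over the real points that satisfy all valid $k$-local inequalities. Let $\Gamma_k(m,n)$ be the supremum of $C_k(v)/\OPT(v)$ over the instances with $m$ items and at most $n$ bidders.
\end{definition}

We denote by $\LR_F(v)$ the value of the linear relaxation of a formulation (F). If (F) consists of valid $k$-local inequalities, then $\LR_F(v)\ge C_k(v)$. Our lower bounds on $C_k$ use the following immediate consequence of linearity.

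\begin{lemma}\label{lem:cert}
Fix a point $(p,x,\hat p)$. Suppose that, for every set $K$ of at most $k$ bidders, some random solution has an expectation that agrees with this point on $p$ and on the variables of the bidders in $K$. Then the point satisfies all valid $k$-local inequalities.
\end{lemma}

Logarithms are in base 2. We set $\log^*t=0$ for $t\le1$ and $\log^*t=1+\log^*(\log t)$ otherwise. For each constant $c$, we have $\log^*(c(1+t))\le\log^*t+O(1)$.

\section{MIP Formulations}\label{sec:mip}

The five formulations in~\cite{FFFS} are named (STM), (I), (L), (P), and (U). The first three use $p$, $x$, and $\hat p$. The last two replace $\hat p$ by the payments $z_b$ and by the utilities $\sum_i v_{ib}x_{ib}-z_b$, respectively. After these substitutions, all their linear constraints are valid and $1$-local. Let $W=\sum_b S_b$ and $H_n=1+\frac12+\dots+\frac1n$.

\begin{theorem}\label{thm:one}
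For every instance $v$ and each of the five formulations (F), we have $W/2\le C_1(v)\le\LR_F(v)\le W$. The worst-case gap of each of them, as well as $\Gamma_1(m,n)$, lies between $H_n/2$ and $H_n$. Moreover, $\LR_{\mathrm I}(v)=\LR_{\mathrm L}(v)$.
\end{theorem}

The proof is in Appendix~\ref{app}. We now strengthen formulation (P), which maximizes $\sum_b z_b$ over binary $x$ and nonnegative $p$ and $z$, subject to
\[
\sum_i x_{ib}\le1,\qquad
\sum_i v_{ib}x_{ib}-z_b\ge\max\{0,\,v_{i'b}-p_{i'}\},\qquad
z_b\ge p_{i'}-R_{i'}(1-x_{i'b})
\]
for all $b\in B$ and $i'\in I$.

For each bidder $b$, fix a \emph{ranking} of the items by non-increasing value. Let $v_b^{(r)}$ be the value of the item of rank $r$. Receiving nothing has rank $m+1$ and value $v_b^{(m+1)}=0$. For $1\le r\le m$, let $T_{br}$ be the set of the first $r$ items, and let $\delta_{br}=v_b^{(r)}-v_b^{(r+1)}$. For $T\subseteq I$, let $y_b(T)=\sum_{i\in T}x_{ib}$. We also use a dummy bidder $0$, with $y_0(T)=z_0=0$.

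For $k\ge2$, formulation $(\mathrm P_k)$ consists of (P) and the inequalities
\begin{align}
y_b(T_{br})&\ \ge\ y_c(T_{br}),\label{eq:mono}\\
z_b&\ \le\ \sum_{r=1}^m\delta_{br}\big(y_b(T_{br})-y_{c_r}(T_{br})\big)+\sum_{c\in\{c_1,\dots,c_m\}}z_c .\label{eq:pay}
\end{align}
We include (\ref{eq:mono}) for all $b$, $c$, and $r$ with $S_c<\delta_{br}$. We include (\ref{eq:pay}) for every $b$ and all $c_1,\dots,c_m\in(B\setminus\{b\})\cup\{0\}$ that take at most $k-1$ distinct values. The last sum counts each distinct value once. We call $c_r$ the \emph{partner} of $b$ on rank $r$.

These inequalities are $k$-local, and there are $O(n^k)$ of them for fixed $m$ and $k$. For $k=2$, inequalities (\ref{eq:pay}) are the constraints of the lottery program.

\begin{lemma}
Inequalities (\ref{eq:mono}) and (\ref{eq:pay}) are valid.
\end{lemma}
\begin{proof}
Consider a solution. If $S_c<\delta_{br}$ and $c$ receives $i\in T_{br}$, then $p_i<\delta_{br}$. So $v_{ib}-p_i>v_b^{(r+1)}$, and $b$ must receive an item of $T_{br}$. This proves (\ref{eq:mono}).

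For (\ref{eq:pay}), let $a$ and $a_c$ be the ranks, in the ranking of $b$, of what $b$ and a partner $c$ receive. Envy-freeness gives
\begin{equation}\label{eq:ef}
z_b\le z_c+v_b^{(a)}-v_b^{(a_c)} .
\end{equation}
The right side of (\ref{eq:pay}) is the sum, over the distinct partners $c$, of
\[
Q_c=z_c+\sum_{r:\,c_r=c}\delta_{br}\big(\mathbf 1[a\le r]-\mathbf 1[a_c\le r]\big).
\]
If $a_c\ge a$, then $Q_c\ge0$. If $a_c<a$, then $Q_c\ge z_c-(v_b^{(a_c)}-v_b^{(a)})\ge z_b\ge0$. So we may assume that $a_c\ge a$ for all partners. Choose $c$ with $a_c$ minimum. Each rank $r$ with $a\le r<a_c$ contributes $\delta_{br}$, whoever its partner is, and no rank contributes a negative amount. The total is thus at least $z_c+v_b^{(a)}-v_b^{(a_c)}$, and (\ref{eq:ef}) applies.\qed
\end{proof}

\section{Integrality Gap for a Fixed Number of Items}\label{sec:fixed}

\begin{theorem}\label{thm:main}
Fix integers $2\le k\le m$. As $n\to\infty$,
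\[
\Gamma_k(m,n)=\Theta\big(\lambda_{k-1}(n)^{\,m-k+1}\big),
\]
and the worst-case integrality gap of $(\mathrm P_k)$ has the same order.
\end{theorem}

Since $C_k\le\LR_{\mathrm P_k}$, it suffices to bound $\LR_{\mathrm P_k}$ from above and $C_k$ from below. In this section, the constants in asymptotic notation depend on $m$.

\subsection{Upper Bound}\label{sec:upper}

Fix a feasible point of the relaxation of $(\mathrm P_k)$. Bidders with $S_b=0$ pay nothing. Group the others according to the power $s$ of 4 with $s/4<S_b\le s$. Let $s_1<\dots<s_N$ be the powers that occur, so $N\le n$. From the $j$th group take a bidder of largest payment, and call him simply $j$.

A \emph{plan} gives each $j$ partners $c_{j1},\dots,c_{jm}\in\{0,\dots,j-1\}$, with at most $k-1$ distinct values. Let $w_{jr}=\delta_{jr}/s_j\in[0,1]$. The \emph{cost} of the pair $(j,r)$ is
\[
w_{jr}\big(y_j(T_{jr})-y_{c_{jr}}(T_{jr})\big),
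\]
and the cost of the plan is the sum over all pairs.

\begin{lemma}\label{lem:plan}
If a plan has cost $\gamma$, then $\sum_b z_b\le6\gamma\,\OPT(v)$.
\end{lemma}
\begin{proof}
Let $g_j=z_j/s_j$. The uniform price $s_j/4$ sells to every bidder in the $j$th group, so that group has at most $4\,\OPT(v)/s_j$ members. Hence $\sum_b z_b\le4\,\OPT(v)\sum_j g_j$. Divide (\ref{eq:pay}) for bidder $j$ by $s_j$ and sum over $j$. Since $s_l/s_j\le4^{l-j}$ for $l<j$, we get
\[
\sum_j g_j\le\gamma+\sum_j\sum_{1\le l<j}4^{l-j}g_l\le\gamma+\frac13\sum_j g_j .
\]
So $\sum_j g_j\le3\gamma/2$.\qed
\end{proof}

Let $M_T(j)=\max_{0\le l\le j}y_l(T)$, with $M_T(j)=0$ for $j\le0$. This function is nondecreasing and has values in $[0,1]$. We have two ways of choosing partners. The first serves one rank at a time: a \emph{best partner} for $(j,r)$ is an $l<j$ that maximizes $y_l(T_{jr})$.

\begin{lemma}\label{lem:best}
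Any set of pairs that use best partners has total cost at most $2^m$.
\end{lemma}
\begin{proof}
Such a pair costs at most $M_T(j)-M_T(j-1)$, where $T=T_{jr}$. For each $j$, different ranks give different sets $T$. For each $T$, these increments add up to at most~1.\qed
\end{proof}

The second way serves several ranks with one partner. Define the \emph{lag} $\tau_{jr}$ as the least $\tau\in\{1,\dots,N\}$ with $w_{jr}>2^{-\tau}$, or as $N$ if there is none. Then
\begin{equation}\label{eq:lag}
w_{jr}\le2^{1-\tau_{jr}}\qquad\text{and}\qquad M_T(j-\tau_{jr})\le y_j(T)\le M_T(j)\quad\text{for }T=T_{jr}.
\end{equation}
Indeed, if $1\le l\le j-\tau_{jr}$, then $\tau_{jr}<N$ and $S_l\le2^{-\tau_{jr}}s_j<\delta_{jr}$, so (\ref{eq:mono}) applies.

Since $\sum_r w_{jr}>1/4$, each $j$ has a rank of lag at most $\lceil\log(4m)\rceil\le2m$. Fix one and call it the \emph{heavy} rank of $j$.

Let $\alpha_0=0$, $\alpha_1=16$, and $\alpha_{t+1}=2^{\alpha_t/2}$ for $t\ge1$. The lags in $(\alpha_t,\alpha_{t+1}]$ form \emph{class} $t$. Let $\kappa(u)$ be the number of classes that meet $[1,u]$. As $\alpha_{t+2}\ge2^{\alpha_t}$, we have $\kappa(u)=O(1+\log^*u)$.

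The \emph{signature} of a bidder $j$ with a set $A$ of ranks consists of his ranking, the set $A$, and the class of $\tau_{jr}$ for each $r\in A$.

\begin{lemma}\label{lem:sig}
Let $j_1<\dots<j_u$ have the same signature with the set $A$, and suppose that all their lags on $A$ exceed $\theta\ge0$. Give $j_a$ the partner $j_{a-1}$ on all ranks of $A$, where $j_0=0$. These pairs have total cost at most $34m\,2^{-\theta/2}$.
\end{lemma}
\begin{proof}
Fix $r\in A$. The bidders share the set $T=T_{j_ar}$ and the class $t$ of the lag. By (\ref{eq:lag}), each $w_{j_ar}$ is at most $2\cdot2^{-\alpha_t/2}2^{-\theta/2}$, and
\[
y_{j_a}(T)-y_{j_{a-1}}(T)\le\big[M_T(j_a)-M_T(j_{a-1})\big]+\big[M_T(j_{a-1})-M_T(j_{a-1}-\alpha_{t+1})\big].
\]
Both brackets are nonnegative. Summed over $a$, the first gives at most 1. The second gives at most $\alpha_{t+1}$, since each increment of $M_T$ is counted at most $\alpha_{t+1}$ times. As $1+\alpha_{t+1}\le17\cdot2^{\alpha_t/2}$, rank $r$ costs at most $34\cdot2^{-\theta/2}$.\qed
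\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:main}]
Let $N_0=N$ and $N_i=2m\,\kappa(N_{i-1})$. We build a plan in $k-1$ rounds, each of which gives every bidder at most one new partner. A rank is \emph{open} until it has a partner. At the start of round $i$, all open ranks will have lag at most $N_{i-1}$.

In round $i\le k-2$, let $A_j$ be the set of open ranks of $j$ with lag greater than $N_i$. The bidders with $A_j\neq\emptyset$ are grouped by their signatures with $A_j$, and get partners on $A_j$ as in Lemma~\ref{lem:sig}. There are at most $m!\,2^m\kappa^m$ signatures, where $\kappa=\kappa(N_{i-1})$. Taking $\theta=N_i=2m\kappa$, the cost is at most
\[
m!\,2^m\kappa^m\cdot34m\,2^{-m\kappa}=O(1).
\]
A bidder with $A_j=\emptyset$ instead gets a best partner on one open rank that is not heavy, if he has such a rank. By Lemma~\ref{lem:best}, these pairs cost at most $2^m$ over all rounds.

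The heavy rank stays open in these rounds, because $N_i\ge2m$. Each round closes at least one other rank, as long as there is one. So after $k-2$ rounds each bidder has at most $m-k+1$ open ranks besides the heavy one.

In the last round, group the bidders by their signatures with all their open ranks, and apply Lemma~\ref{lem:sig} with $\theta=0$. The heavy rank has only $O(1)$ possible classes. So the number of signatures, and hence the cost, is $O(\kappa(N_{k-2})^{m-k+1})$.

Finally, $N_0\le n$, and induction gives $\kappa(N_i)=O(1+\lambda_{i+1}(n))$. Lemma~\ref{lem:plan} completes the proof.\qed
\end{proof}

\subsection{Lower Bound}

In the instance below, only item $m$ will be paid for. A bidder has $m$ alternatives to it, which we call \emph{tracks}: track $0$ is to receive nothing, and track $r\in\{1,\dots,m-1\}$ is to receive item $r$. Offering one alternative for free creates a single-item market for item $m$. We arrange the values so that, given any $k-1$ other bidders, a bidder's payment can be raised in one of these markets without changing anyone's choice.

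\subsubsection{The Instance.}
Let $q=m-k+1$, and let $h\ge32k$ be a multiple of $8k$. Put
\[
\ell_1=h^q,\qquad D=\ell_1/(8k),\qquad f(0)=1,\qquad f(a+1)=f(a)+D\,2^{f(a)} .
\]
Define \emph{margins} $G_t$ and \emph{lengths} $\ell_t$ by
\[
G_0=D,\quad G_1=f(h),\quad G_t=f(\ell_t)\ \ (2\le t<k),\quad \ell_{t+1}=8k\,\ell_tG_t\ \ (1\le t<k).
\]
Let $J=\ell_k$. For $1\le t\le k$, cut $\{0,\dots,J-1\}$ into consecutive \emph{$t$-blocks} of length $\ell_t$. The $0$-blocks are the singletons. These partitions are nested.

An integer $j\in\{0,\dots,J-1\}$ is a \emph{type} if
\[
G_{t-1}\le j\bmod\ell_t<\ell_t-G_{t-1}\qquad\text{for }t=1,\dots,k .
\]
Each condition excludes a fraction at most $1/(4k)$ of the integers, so there are at least $3J/4$ types.

Each track $r$ has a \emph{level}, and each type $j$ has a lag $\tau_{jr}$ on it.
\begin{itemize}
\item Track $0$ has level $0$, and $\tau_{j0}=0$.
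\item Tracks $1,\dots,q$ have level $1$. Write $\ell_1-1-(j\bmod\ell_1)$ in base $h$ with digits $d_1,\dots,d_q$, and let $\tau_{jr}=f(d_r)$.
\item For $2\le t<k$, track $r=q+t-1$ has level $t$, and $\tau_{jr}=f(\ell_t-1-(j\bmod\ell_t))$.
\end{itemize}
Let $e_{jr}=j-\tau_{jr}$ and $\omega_{jr}=D\,2^{\tau_{jr}}$. By the recurrence for $f$, on a track of level $t$ we have
\begin{equation}\label{eq:margin}
\tau_{jr}+\omega_{jr}\le G_t\le j .
\end{equation}
There are $2^{J-j}$ bidders of type $j$. They value item $m$ at $2^j$ and each item $r<m$ at $2^j-2^{e_{jr}}$. The latter formula also gives the value $0$ of track $0$. The number of bidders is at most $2^J$.

An item with price in $(2^{j-1},2^j]$ can be sold only to types $j$ and above, hence to at most $2^{J-j+1}$ bidders. Therefore
\begin{equation}\label{eq:opt}
\OPT(v)\le m\,2^{J+1}.
\end{equation}

\begin{lemma}\label{lem:track}
Let $K$ be a set of at most $k$ types and $j\in K$. There is a track $r$ such that every $l\in K\setminus\{j\}$ satisfies
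\begin{equation}\label{eq:sep}
e_{lr}\le e_{jr}-\omega_{jr}\ \text{ if }l<j,\qquad\text{and}\qquad e_{lr}>e_{jr}\ \text{ if }l>j .
\end{equation}
\end{lemma}
\begin{proof}
Each of the following conditions implies (\ref{eq:sep}) for $l$.
\begin{enumerate}
\item[(a)] The track has level $t$, and $l$ lies outside the $(t+1)$-block of $j$. Then $|l-j|>G_t$ because $j$ is a type, and (\ref{eq:sep}) follows from (\ref{eq:margin}) for $j$ and $l$.
\item[(b)] The track has positive level, and the smaller of $l$ and $j$ has the strictly larger lag on it. If $l<j$, the recurrence for $f$ gives $\tau_{lr}\ge\tau_{jr}+\omega_{jr}$. If $l>j$, then $l-\tau_{lr}>j-\tau_{jr}$.
\end{enumerate}
Say that $l\ne j$ has \emph{depth} $t$ if it lies in the $(t+1)$-block of $j$ but not in the $t$-block of $j$. There are $k$ possible depths and at most $k-1$ types in $K\setminus\{j\}$. Let $t$ be the largest depth that does not occur. All larger depths occur, so at most $t$ of these types have depth below $t$.

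We choose a track of level $t$, so that (a) covers the types of depth above $t$. If $t=0$, no other type remains.

If $t=1$, at most one type $l$ remains, and it lies in the $1$-block of $j$. Of $l$ and $j$, the smaller has the larger number written in base $h$, and so has a strictly larger digit in some position $r$. On track $r$, condition (b) holds.

If $t\ge2$, the remaining types lie in the $t$-block of $j$. The lags on the track of level $t$ strictly decrease along this block, so (b) holds for all of them.\qed
\end{proof}

\begin{lemma}\label{lem:value}
The instance satisfies $C_k(v)\ge2^JD/(8m)$.
\end{lemma}
\begin{proof}
Let $j^*$ be the largest type, so that $R_m=2^{j^*}$. We use two kinds of solutions.

For a track $r$ and $1\le e\le j^*$, solution $X(r,e)$ prices item $m$ at $2^e$, prices item $r$ at $0$ if $r\ge1$, and withdraws the other items. Type $j$ receives item $m$ if $e\le e_{jr}$, and takes the alternative $r$ otherwise.

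For $\pi\in[R_m/2,R_m]$, solution $Y(\pi)$ prices item $m$ at $\pi$ and item $1$ at $0$, and withdraws the other items. Everyone receives item $1$. This is envy-free because $\tau_{j1}\ge1$ gives $2^{e_{j1}}\le R_m/2$.

Let $\sigma=1/(3mJ)$. The distribution $\mu$ gives probability $\sigma$ to each $X(r,e)$, and the remaining probability, which is at least $2/3$, to $Y(R_m)$. Take the expectation of $\mu$, and increase $\hat p_{mb}$ by
\[
\varepsilon_j=\sigma D\,2^{j-1}
\]
for each bidder $b$ of type $j$. The resulting point has value at least $\frac{3J}4\cdot\sigma D\,2^{J-1}=2^JD/(8m)$. We show that it meets the condition of Lemma~\ref{lem:cert}.

Take at most $k$ bidders, and let $K$ be the set of their types. For $j\in K$, take the track $r$ given by Lemma~\ref{lem:track}. The \emph{window} of $j$ consists of the solutions $X(r,e)$ with $e_{jr}-\omega_{jr}<e\le e_{jr}$. These solutions exist by (\ref{eq:margin}), and the windows of different types of $K$ are disjoint by (\ref{eq:sep}).

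Moving all the probability in this window to $X(r,e_{jr})$ raises the expectation of $p_m$ by at least
\[
\sigma\,2^{e_{jr}}(\omega_{jr}-2)\ \ge\ \sigma\,2^{e_{jr}}\omega_{jr}/2\ =\ \varepsilon_j ,
\]
since $\omega_{jr}\ge D\ge4$. Move only a suitable fraction of it, so that the increase is exactly $\varepsilon_j-\varepsilon_{j'}$. Here $j'$ is the predecessor of $j$ in $K$, and we read $\varepsilon_{j'}$ as $0$ if there is none.

By (\ref{eq:sep}), throughout this window the types $l<j$ of $K$ take the free alternative, and the types $l\ge j$ of $K$ receive item $m$. So the move changes no allocation in $K$. It raises $\hat p_{mb}$ by $\varepsilon_j-\varepsilon_{j'}$ for the types $l\ge j$ of $K$, and changes no other payment in $K$. After we do this for all $j\in K$, the increases telescope to $\varepsilon_l$ for each $l\in K$, as required.

Among the prices, only the expectation of $p_m$ has changed. It has risen by at most $\varepsilon_{j^*}\le R_m/3$. We cancel this by replacing $Y(R_m)$ with a suitable $Y(\pi)$. This is possible because $Y(R_m)$ has probability at least $2/3$, and it affects no allocation or payment.\qed
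\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:main}]
By (\ref{eq:opt}) and Lemma~\ref{lem:value},
\[
\frac{C_k(v)}{\OPT(v)}\ge\frac D{16m^2}=\frac{h^{m-k+1}}{128km^2}.
\]
It remains to relate $h$ to the number of bidders. We have $f(1)=2D+1$, and $f(a+1)\le2^{2^{f(a)}}$ for $a\ge1$. So $\log^*f(a)\le2a+\log^*(2D+1)$. This gives $\log^*\ell_2=O(h)$ and $\log^*\ell_{t+1}=O(\ell_t)$ for $2\le t<k$. Applying $\log^*$ to $2^J=2^{\ell_k}$ a total of $k-1$ times yields $\lambda_{k-1}(2^J)=O(h)$.

For large $n$, choose the largest admissible $h$ with $2^J\le n$. The same estimate for $h+8k$ gives $\lambda_{k-1}(n)=O(h)$, and the bound follows.\qed
\end{proof}

\section{Dependence on the Number of Items}\label{sec:items}

When $k>m$, each rank can have a partner of its own, and Lemma~\ref{lem:best} gives a bound exponential in $m$. The base of this exponential cannot be improved, even with much larger $k$.

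\begin{theorem}\label{thm:items}
If $k>m$, then $C_k(v)\le\LR_{\mathrm P_{m+1}}(v)\le6\cdot2^m\,\OPT(v)$ for every instance with $m$ items. If $k=k(m)\le2^{o(m)}$, then $\sup_n\Gamma_k(m,n)\ge2^{m-o(m)}$ as $m\to\infty$.
\end{theorem}
\begin{proof}
For the upper bound, use best partners for all pairs and apply Lemmas~\ref{lem:plan} and~\ref{lem:best}, whose proofs do not use $k\le m$.

For the lower bound, let $d=\lceil\sqrt{m\log(2k)}\,\rceil$, so that $d=o(m)$. Greedily choose a maximal family of subsets of $\{1,\dots,m-1\}$ whose pairwise symmetric differences have size at least $2d$. Keep only the sets of the most frequent size. This gives sets $A_1,\dots,A_N$ with $|A_l\setminus A_j|\ge d$ for $l\ne j$, where
\[
N\ \ge\ \frac{2^{m-1}}{m\sum_{i<2d}\binom{m-1}i}\ =\ 2^{m-o(m)} .
\]
For large $m$ these sets are nonempty. For $j=1,\dots,N$, create $2^{N-j}$ bidders of type $j$. They value the items of $A_j\cup\{m\}$ at $2^j$ and all others at $0$. As in (\ref{eq:opt}), $\OPT(v)\le m\,2^{N+1}$.

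We define a random solution through a random set $Z\subseteq\{1,\dots,m-1\}$. The items of $Z$ are free, and the other items below $m$ are withdrawn. Type $j$ receives the smallest item of $Z\cap A_j$, or item $m$ if this set is empty. The set $Z$ and the price $p_m$ depend on a fair coin.
\begin{itemize}
\item On heads, $p_m=0$, and each item is left out of $Z$ independently with probability $(2k)^{-1/d}$.
\item On tails, $p_m=R_m$ and $Z=\{1,\dots,m-1\}$.
\end{itemize}
Take the expectation of this solution, and increase $\hat p_{mb}$ by $\beta2^j$ for each bidder of type $j$, where $\beta=\frac14(2k)^{-m/d}$.

Let $K$ be a set of at most $k$ types. For $j\in K$, let $E_j$ be the event that the coin shows heads and $Z$ misses $A_j$ but meets every other $A_l$ with $l\in K$. These events are disjoint. Given heads, $Z$ misses $A_j$ with probability at least $(2k)^{-m/d}$. Given this as well, it misses a particular other $A_l$ with probability at most $1/(2k)$. Hence $\Pr[E_j]\ge\beta$.

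For each $j\in K$, raise $p_m$ to $2^j$ on a part of $E_j$ of probability exactly $\beta$. The types in $K$ can keep their allocations, and only type $j$ among them pays. Reassign the other bidders in any envy-free way. The expectation of $p_m$ rises by at most $R_m/2$. We cancel this by lowering $p_m$ on tails, where no one receives item $m$ and everyone already has a most valued item for free.

By Lemma~\ref{lem:cert}, $C_k(v)\ge\beta N2^N$. So the gap is at least $\beta N/(2m)$. This is $2^{m-o(m)}$, because $(m/d)\log(2k)\le d=o(m)$.\qed
\end{proof}

\section{Final Remarks}\label{sec:final}

We determined the order of the best integrality gap that $k$-local inequalities can give for a fixed number of items. Already for pairs of bidders, the formulations of~\cite{FFFS} can be improved from $\log n$ to $(\log^*n)^{m-1}$, and no further.

The lower bounds concern inequalities in the variables $p$, $x$, and $\hat p$ that hold for all solutions. They do not cover formulations with additional variables, or cuts that discard solutions because they are not optimal. The hard instances are very large and the constants in Theorem~\ref{thm:main} depend on $m$, so the results do not predict running times. We have not tested $(\mathrm P_k)$ computationally.

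We do not know how the gap in Theorem~\ref{thm:items} decreases once $k$ is exponential in $m$, or whether $k=2^{O(m)}$ suffices for a gap polynomial in $m$.

\begin{thebibliography}{9}
\bibitem{AKLS} Assadi, S., Kher, V., Li, G., Schvartzman, A.: Fine-grained buy-many mechanisms are not much better than bundling. arXiv:2205.14312 (2022)
\bibitem{BCKW} Briest, P., Chawla, S., Kleinberg, R., Weinberg, S.M.: Pricing lotteries. Journal of Economic Theory 156, 144--174 (2015)
\bibitem{DMW} Dey, S.S., Molinaro, M., Wang, Q.: Approximating polyhedra with sparse inequalities. Mathematical Programming 154, 329--352 (2015)
\bibitem{FFFS} Fernandes, C.G., Ferreira, C.E., Franco, \'A.J.P., Schouery, R.C.S.: The unit-demand envy-free pricing problem. arXiv:1310.0038 (2013)
\bibitem{GHK} Guruswami, V., Hartline, J.D., Karlin, A.R., Kempe, D., Kenyon, C., McSherry, F.: On profit-maximizing envy-free pricing. In: Proc.\ of the 16th ACM-SIAM Symposium on Discrete Algorithms (SODA), pp.\ 1164--1173 (2005)
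\bibitem{HN} Hart, S., Nisan, N.: Selling multiple correlated goods: revenue maximization and menu-size complexity. Journal of Economic Theory 183, 991--1029 (2019)
\bibitem{HLMS} Heilporn, G., Labb\'e, M., Marcotte, P., Savard, G.: Valid inequalities and branch-and-cut for the clique pricing problem. Discrete Optimization 8(3), 393--410 (2011)
\bibitem{STM} Shioda, R., Tun\c cel, L., Myklebust, T.G.J.: Maximum utility product pricing models and algorithms based on reservation price. Computational Optimization and Applications 48(2), 157--198 (2011)
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:one}}\label{app}

Each of the five formulations implies $z_b\le\sum_i v_{ib}x_{ib}\le S_b$, so $\LR_F(v)\le W$.

For the lower bound, consider for each bidder $b$ two equally likely solutions. The first has prices $p_i=v_{ib}$ and sells $b$ a most valued item. The second has prices $p_i=R_i-v_{ib}$ and any envy-free allocation. The expected prices are $R_i/2$ for every choice of $b$, and $b$ pays at least $S_b/2$ in expectation. Lemma~\ref{lem:cert} gives $C_1(v)\ge W/2$.

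A uniform price shows that the $t$th largest $S_b$ is at most $\OPT(v)/t$, so $W\le H_n\OPT(v)$. Equality holds when bidder $b\in\{1,\dots,n\}$ values the first item at $1/b$ and all other items at $0$. This proves the bounds on the gaps.

It remains to compare (I) and (L). Fix a bidder and omit his index. Besides nonnegativity and $\sum_i x_i\le1$, the relaxation of (L) requires, for every item $i$,
\[
u:=\sum_{i'}(v_{i'}x_{i'}-\hat p_{i'})\ge v_i-p_i,\qquad p_i-R_i(1-x_i)\le\hat p_i\le v_ix_i .
\]
Formulation (I) adds $\hat p_i\le p_i$. Take a feasible point for the relaxation of (L), and let
\[
a_i=\max\{0,\,p_i-R_i(1-x_i)\},\qquad a_i'=\min\{p_i,\,v_ix_i\}.
\]
Then $a_i\le a_i'$ and $\sum_i a_i\le\sum_i\hat p_i$. Also, since $u\ge0$,
\[
\sum_i(v_ix_i-a_i')=\sum_i\max\{0,\,v_ix_i-p_i\}\le\sum_i x_i\max\{0,\,v_i-p_i\}\le u ,
\]
which means that $\sum_i\hat p_i\le\sum_i a_i'$. So we can replace each $\hat p_i$ by a number in $[a_i,a_i']$ without changing their sum. Doing this for every bidder gives a feasible point for the relaxation of (I) with the same value. The reverse inequality holds because (I) contains all the constraints of (L).\qed
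\end{document}
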